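# Exponential Lower Bounds for the Robustness Iterations of Locally Weighted Regression With Small Span

Claude

*Autonomous unpublished manuscript*

Robust locally weighted regression (lowess) is usually stopped after two or three robustness iterations. We ask how many can be needed. Take $n$ equally spaced abscissas, local linear fitting, tricube and bisquare weights, the usual median scale, and any sufficiently large neighborhood size $r$. We show that the iteration can simulate any one-dimensional cellular automaton on a number of cells proportional to $n/r$. Thus, for small spans $f=r/n$, there are open sets of specially constructed data on which the iteration converges but needs at least $2^{1/f}$ steps to come near its limit. Deciding whether it converges is PSPACE-hard. So is approximating the limit when convergence is guaranteed. These results also hold when the scale is held fixed.

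KEY WORDS: Lowess; Iteratively reweighted least squares; Convergence; Cellular automata; Computational complexity.

## 1. INTRODUCTION

Suppose a long, equally spaced series is smoothed by the method of Cleveland (1979), and the robustness iterations are continued beyond the customary two. For a million iterations no robustness weight moves by more than .01, the scale estimate is nearly constant, and one stretch of the smooth stays flat. Then that stretch jumps by a hundred times the median absolute residual, and the iteration converges with the jump in place. We shall construct such series. The behavior persists when all of the observations are slightly perturbed.

Cleveland (1979, Sec. 4.3) considered iterating to convergence and concluded from experiments that two iterations nearly always suffice. Our results show that this finding cannot be strengthened to a guarantee for all data, even if two is replaced by any subexponential function of the sample size. The reason is that the iteration can carry out arbitrary space-bounded computations. The data that make it do so are contrived: the span is small, and almost half of the observations are gross outliers.

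For a single regression with fixed scale, bisquare reweighting decreases an objective function (see Dempster, Laird, and Rubin 1980). Holland and Welsch (1977) cautioned that the convergence theory does not cover a scale recomputed from the median residual. For lowess itself, Ripley (quoted in Harrell 2006) observed that rounding error can decide which points are rejected, and Shulman (2025) remarks on the difficulty of analyzing such iterative local fits. We know of no earlier lower bound on the number of lowess iterations. Our bounds depend on neither a moving scale nor rounding error.

The closest results concern other algorithms. The $k$-means method can take exponentially many steps (Vattani 2011), and finding its output is PSPACE-complete (Roughgarden and Wang 2016). Online gradient descent can encode space-bounded computation (Chatziafratis, Roughgarden, and Wang 2019). We borrow from this work the plan of proving hardness by simulation. The problem here is to build the simulation from the ordinates alone, since the abscissas and both weight functions are prescribed.

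Section 2 states the results. Section 3 gives a simple example of oscillation with independent errors. Sections 4 and 5 contain the main construction, first for tied abscissas and then for equally spaced ones. Section 6 derives the lower bounds.

## 2. THE ITERATION AND THE RESULTS

Let
$$W(x)=(1-|x|^3)_+^3,\qquad B(x)=(1-x^2)_+^2 ,$$
and let $h_i$ be the $r$th smallest of the numbers $|x_k-x_i|$. The initial fitted value $\hat y_i(0)$ is the value at $x_i$ of the least squares line with weights $W((x_k-x_i)/h_i)$. Given $\hat y(t)$, put
$$s(t)=\operatorname{median}_k|y_k-\hat y_k(t)|,\qquad \delta_k(t)=B\!\left(\frac{y_k-\hat y_k(t)}{6s(t)}\right).$$
Then $\hat y_i(t+1)$ is the value at $x_i$ of the least squares line with weights $\delta_k(t)W((x_k-x_i)/h_i)$. The iteration is *well defined* if every $s(t)$ is positive and every line is unique. Throughout, $\|\cdot\|$ denotes the maximum norm or its operator norm.

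An *automaton* is a finite set $Q$ containing $0$, together with a rule $\phi:Q\times Q\to Q$ such that $\phi(0,0)=0$. A configuration $q=(q_1,\dots,q_N)$ has the successor $q'$ given by
$$q_j'=\phi(q_{j-1},q_{j+1}),\qquad q_0=q_{N+1}=0 .$$
We write $q(t)$ for the configuration after $t$ steps. Ordinary cellular automata can be put in this form, as we recall in Section 6.

*Theorem:* Fix an automaton, a nonempty set $F\subset Q\setminus\{0\}$, and $M\ge2$. There are $r_0$ and $\rho>0$ with the following property. For every $r\ge r_0$, every even $N\geq 2$, and every $q(0)\in Q^N$, there are an integer $n$ with $Nr/2\le n\le(N+4)r$, a vector $y^\circ\in\mathbb R^n$, and a block $D$ of at least $r/30$ consecutive indices, such that the following hold whenever $x_i=i$ and $\|y-y^\circ\|\le\rho$.

1. The iteration is well defined. For all $t$ and $i$, $|6s(t)-1|\le1/M$ and $|\delta_i(t)-\delta_i(0)|\le1/M$.
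2. For each $j=1,\dots,N$, one fixed coordinate of $\hat y(t)$, rounded to a fixed grid, determines $(q_{j-1}(t),q_{j+1}(t))$.
3. For $i\in D$, we have $\hat y_i(t+2)\ge M$ if $q_2(t)\in F$, and $|\hat y_i(t+2)|\le1/M$ otherwise.
4. If $q(t)$ enters a cycle of least period $p$, then $\hat y(t)$ approaches a cycle of least period $p$. In particular, $\hat y(t)$ converges if and only if $q(t)$ is eventually constant.

For fixed $r$, the entries of $y^\circ$ come from a finite set of rationals that does not depend on $N$ or $q(0)$, and they can be computed in time polynomial in $N$. The theorem also holds if $s(t)$ is replaced by the constant $1/6$.

*Corollary:* Let $x_i=i$ and $M\ge2$. For every sufficiently large $r$, each of the following occurs on a nonempty open set of data, for arbitrarily large $n$.

1. The iteration converges, but $|\hat y_i(t+1)-\hat y_i(t)|\ge Ms(t)$ for all $2\le t\le2^{n/r}$, on a block of at least $r/30$ indices.
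2. The iteration converges to a limit $\hat y(\infty)$, but $|\hat y_i(t)-\hat y_i(\infty)|\ge Ms(t)$ for all $2\le t\le2^{n/r}$, on such a block.
3. The iteration approaches a cycle whose least period is at least $2^{n/r}$.

Moreover, for every sufficiently large fixed $r$, the following problems are PSPACE-hard, even for integer data bounded by a constant:

- deciding whether the iteration converges;
- finding a specified coordinate of the limit to within $M$ times the limiting scale, given that the iteration converges.

The bound $2^{n/r}=2^{1/f}$ is exponential in $n$ when $r$ is fixed. It is still superpolynomial when $r$ has the usual order $n^{4/5}$. It says nothing about large spans such as $f=.5$.

The idea of the construction is that a point's robustness weight is determined by its distance from its own local line. The same weight is then used in neighboring regressions, whose lines may be very far from the point. We arrange for two distant groups of points to exert large, opposite torques on each line. Small changes in their weights then move the line by prescribed amounts.

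## 3. AN EXAMPLE WITH INDEPENDENT ERRORS

Plain failure to converge is much easier to produce, and it can be typical under a regression model. The following example uses the moving scale. It is not needed for the theorem.

*Proposition:* There is an error distribution with mean zero and a smooth, compactly supported density for which the following holds. Let $x_i=i/n$ and $y_i=g(x_i)+\epsilon_i$, with independent errors and Lipschitz $g$. Suppose $r/\log n\to\infty$, and suppose that $r/n\to0$ or that $g$ is linear. Put $\mu=605/1417\approx.427$. With probability tending to one, $\|\hat y(t)-g\|\le.01$ for all even $t$ and $\|\hat y(t)-g+\mu\|\le.01$ for all odd $t$.

*Proof:* For small $p\le .01$, give the four values $0,\,-1,\,-5,\,5/(2p)-8$ the probabilities $\frac12-p,\ 2p,\ \frac12-2p,\ p$. Add an independent variable with a smooth symmetric density on $[-p,p]$. The mean is zero. Call the original value the *class* of the observation.

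Put $\tau_k=(x_k-x_i)/h_i$. The matrices $J_i=r^{-1}\sum_kW(\tau_k)(1,\tau_k)'(1,\tau_k)$ and their inverses are bounded by an absolute constant for large $r$. By Hoeffding's inequality, with probability tending to one, the contribution of each class to each $J_i$ is entrywise within $p^2$ of its probability times $J_i$, and the overall class frequencies are within $p^2$ of their probabilities. Assume these events. A linear $g$ can be subtracted from the data, so in either case $g$ eventually varies by at most $p$ in a window. Below, the constants are absolute.

Since the mean is zero, $\|\hat y(0)-g\|\le Cp$.

Suppose $\|\hat y(t)-g\|=a\le.01$. The median absolute residual comes from class $-1$, so $s(t)=1+O(a+p)$. Classes $0$ and $-5$ have weights within $O(a+p)$ of $1$ and $B(5/6)=121/1296$. The largest class is rejected, and class $-1$ contributes $O(p)$ to the normal equations. Since $5B(5/6)/(1+B(5/6))=\mu$, we get $\|\hat y(t+1)-g+\mu\|\le C(a+p)$.

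Suppose instead that $\|\hat y(t)-g+\mu\|\le.01$. Then $s(t)$ is within $.02$ of $1-\mu$, so $6s(t)<3.6$ and class $-5$ is rejected as well. Class $0$ has weights at least $B(1/6)>.9$. Hence $\|\hat y(t+1)-g\|\le Cp$.

Choosing $p$ with $C(C+1)p\le.01$ completes the induction.

## 4. AN AUTOMATON WITH TIED ABSCISSAS

In this section we allow ties, hold $6s$ equal to $1$, and give every window the half-width $h=11/4$. The construction has a small parameter $\eta$, with $1/\eta$ an integer. Constants in $O(\cdot)$ depend only on the automaton and $F$.

### 4.1 Coding the States

Label the states so that $Q=\{0,\dots,K-1\}$ and $F=\{q^*,\dots,K-1\}$. Define
$$c_j(a)=\begin{cases}a,& j\equiv0,1\pmod4,\\-Ka,&j\equiv2,3\pmod 4.\end{cases}$$
The two base-$K$ digits of $|c_{j-1}(a)-c_{j+1}(b)|$ are $a$ and $b$, in an order determined by $j$. For $1\le j\le N$ we can therefore define an even function $a_j$ on the integers $|\ell|<K^2$ by
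$$a_j\big(c_{j-1}(a)-c_{j+1}(b)\big)=c_j(\phi(a,b)).\tag{4.1}$$
Put $a_0=a_{N+1}=0$. There are at most five distinct functions $a_j$, and each vanishes at $0$.

### 4.2 Patterns of Ordinates

For a finite multiset $\Pi_j$ of real numbers, write
$$A_j(u)=\sum_{y\in\Pi_j}B(y-u),\qquad Z_j(u)=\sum_{y\in\Pi_j}yB(y-u).$$

*Lemma 1:* There are a constant $m>0$ and multisets $\Pi_j$ of size $2m$, with all elements within $O(\eta)$ of $-1$, $0$, or $1$, such that for $|\ell|<K^2$ and $|v-4\ell|\le1$,
$$A_j(\eta v)=m+m\eta^2+8\eta^2a_j(\ell)+O(\eta^3),\tag{4.2}$$
$$Z_j(\eta v)=\eta^2b_j(v)+O(\eta^3).\tag{4.3}$$
Here $b_j$ is odd, strictly increasing, continuously differentiable, and independent of $\eta$. The derivatives of the remainders with respect to $v$ are also $O(\eta^3)$.

*Proof:* A *switch at* $\theta$ consists of eight numbers: $1+\eta(\theta-1)$, $1+\eta(\theta+1)$, two copies of $-1+\eta\theta$, and four copies of $\eta\theta$. For bounded $x$,
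$$B(1-\eta x)=4\eta^2x_+^2+O(\eta^3),\qquad B(\eta x)=1-2\eta^2x^2+O(\eta^4),$$
and these expansions may be differentiated once in $x$. With $x=v-\theta$, the total weight of the switch at $u=\eta v$ is therefore
$$4+4\eta^2\big[(x+1)_+^2-2x_+^2+(x-1)_+^2\big]+O(\eta^3).$$
The bracket is $0$ for $x\le-1$ and $2$ for $x\ge1$.

A *double switch* consists of these eight numbers and their negatives. If $v$ is at distance at least $1$ from $\pm\theta$, its total weight is, up to $O(\eta^3)$,
$$8+8\eta^2I(|v|>\theta)\quad\text{for }\theta>0,\qquad 8+8\eta^2\big[2-I(|v|>|\theta|)\big]\quad\text{for }\theta<0 .$$
For each $0\le\ell<K^2-1$, put $|a_j(\ell+1)-a_j(\ell)|$ double switches in $\Pi_j$. Place them at $4\ell+2$ if the difference is positive and at $-(4\ell+2)$ if it is negative. Add double switches at $\pm(4K^2+2)$ until every pattern has the same number $P\ge1$ of each sign. Then (4.2) holds with $m=16P$.

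In $Z_j$, the elements near $0$ contribute $O(\eta^3)$ because their sum is zero. The other elements of a double switch contribute $\eta^2[b^\theta(v)-b^\theta(-v)]+O(\eta^3)$, where
$$b^\theta(v)=4\big[(v-\theta+1)_+^2+(v-\theta-1)_+^2-2(\theta-v)_+^2\big].$$
This function is strictly increasing, which gives (4.3) and proves the lemma.

### 4.3 The Layout

Put
$$w=W(2/h),\qquad H=\frac{m(1+10w)}{12w\eta}.$$
The points come in *clusters* with a common abscissa. Each cluster has a *base height*. The *offset* of an ordinate or fitted value is its difference from the base height.

| Cluster | Abscissa | Base height | Offsets of the ordinates |
|---|---|---|---|
| Site $j$, $0\le j\le N+1$ | $2j+1$ | $4(-1)^{\lceil j/2\rceil}H$ | $\Pi_j$ |
| Anchor $k$, $1\le k\le N/2$ | $4k$ | $7(-1)^kH$ | $\eta^{-3}$ zeros |
| Probe | $1/2$ | $6H$ | one point at $-1-\beta\eta^2$ |

Here $\beta>0$ is the average of $b_1(4K(q^*-1))/(4m)$ and $b_1(4Kq^*)/(4m)$.

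For $1\le j\le N$, site $j$ is at distance $1$ from exactly one anchor. Let $j^+$ be the site on the other side of that anchor, let $j^-$ be the other neighbor of site $j$, and put $\sigma_j=(-1)^{\lceil j/2\rceil}$. For a configuration $q$ define
$$\ell_j(q)=\sigma_j\big[c_{j^+}(q_{j^+})-c_{j^-}(q_{j^-})\big],\qquad\ell_0(q)=\ell_{N+1}(q)=0 .$$
By (4.1),
$$a_j(\ell_j(q))=c_j(q_j'),\qquad0\le j\le N+1.\tag{4.4}$$
Let $u(q)$ be the vector of offsets equal to $4\eta\ell_j(q)$ at site $j$ and to $0$ at the anchors and the probe.

### 4.4 One Iteration

Let $\Psi_0(u)$ be the vector of fitted offsets produced by one robustness iteration from the fitted offsets $u$. Put $\gamma=\eta^{3/2}$.

*Lemma 2:* There is $c>0$ such that the following hold for all sufficiently small $\eta$, uniformly in $N$, $q$, and $\|u-u(q)\|\le\gamma$.

1. $\|\Psi_0(u)-u(q')\|\le\gamma/4$.
2. The Jacobian of $\Psi_0$ at $u$ has norm at most $1/4$.
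3. The probe coordinate $u^*$ of $\Psi_0(u)$ satisfies $\beta\eta^2+u^*\le-c\eta^2$ if $q_2\in F$, and $\beta\eta^2+u^*\ge c\eta^2$ otherwise.

*Proof:* Derivatives are now taken with respect to $u$. By Lemma 1, $A_j'=O(\eta^2)$, $Z_j=O(\eta^2)$, and $Z_j'=O(\eta)$. The absolute residual of the probe is at least $1-\gamma$, so its weight is $O(\eta^3)$, with derivative $O(\eta^{3/2})$.

Consider site $j$, where $1\le j\le N$. Use a horizontal coordinate $\tau$ that puts its anchor at $0$ and the site at $1$. The window contains the anchor, the site, site $j^+$ at $-1$, and site $j^-$ at $3$. If $j=1$ it also contains the probe. Subtract the line $\sigma_jH(7-3\tau)$. The base heights of the anchor and site $j$ become $0$. Those of $j^+$ and $j^-$ become $-6\sigma_jH$ and $-2\sigma_jH$.

Let $\alpha$, which is of order $\eta^{-3}$, be the total weight of the anchor in this regression. Let $S_k$ and $T_k$ be the weighted sums of $\tau^k$ and $\tau^ky$ over the other points. The intercept and slope are
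$$\beta_0=\frac{T_0S_2-T_1S_1}{(\alpha+S_0)S_2-S_1^2},\qquad\beta_1=\frac{T_1-\beta_0S_1}{S_2}.\tag{4.5}$$
Apart from the probe,
$$S_2=A_j+wA_{j^+}+9wA_{j^-},$$
$$T_1=6\sigma_jwH(A_{j^+}-A_{j^-})+Z_j-wZ_{j^+}+3wZ_{j^-}.$$
The probe adds $O(\eta^2)$ to $T_1$, with derivative $O(\eta^{1/2})$. It adds $O(\eta^3)$ to $S_2$, with derivative $O(\eta^{3/2})$. In particular, $S_2=m(1+10w)+O(\eta^2)$.

The numerator of $\beta_0$ and its derivatives are $O(\eta^{-1})$. The denominator is at least $\alpha S_2$, and its derivatives are $O(\eta^{-3})$. Hence $\beta_0$ and its derivatives are $O(\eta^2)$. By (4.2), (4.4), and the definition of $H$, the new offset is
$$\beta_0+\beta_1=4\eta\sigma_j\big[c_{j^+}(q'_{j^+})-c_{j^-}(q'_{j^-})\big]+O(\eta^2)=4\eta\ell_j(q')+O(\eta^2).$$
Its derivatives are $O(\eta^{1/2})$.

The window of an anchor contains the anchor and its two sites. After the anchor's height is subtracted, the new offset is the intercept in (4.5). The same estimates show that it and its derivatives are $O(\eta^2)$.

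The windows of site $0$ and of the probe contain only the probe and sites $0$ and $1$. These three base points are collinear. The window of site $N+1$ contains only sites $N$ and $N+1$. In each case, subtract the line through the base points. The normal matrix then has a bounded inverse and bounded derivatives. The right side of the normal equations is $O(\eta^2)$, with derivatives $O(\eta)$. The same is therefore true of the new offset.

Each new offset depends on at most five old ones, so assertions 1 and 2 follow.

Finally, deleting the probe from its own regression changes $u^*$ by $O(\eta^3)$. Thus
$$u^*=\frac54\frac{Z_0}{A_0}-\frac14\frac{Z_1}{A_1}+O(\eta^3)=-\frac{\eta^2b_1(4\ell_1(q))}{4m}+O(\eta^{5/2}).$$
Since $\ell_1(q)=Kq_2$ and $b_1$ is strictly increasing, the choice of $\beta$ gives assertion 3.

## 5. EQUALLY SPACED ABSCISSAS

We now prove the theorem. We must remove the ties, control the median, and arrange for the initial fit to encode $q(0)$.

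The parameters are chosen in order. First $\eta$ is taken small, depending on the automaton, $F$, and $M$. Next comes a small $\omega>0$, and last come $\rho$ and $r_0$. In this section constants in $O(\cdot)$ may depend on $\eta$, and $o(1)$ refers to $r\to\infty$ and $\rho\to0$. All estimates are uniform in $N$ and $q$.

### 5.1 The Data

The procedure is unchanged by an affine map of the abscissas. We may therefore use a grid $\xi_i$ of consecutive integer multiples of $h/\lfloor r/2\rfloor$. Except within $\lfloor r/2\rfloor$ points of an end, every window is symmetric with half-width $h$. There are three kinds of points.

*Machine points.* Replicate every point of Section 4 exactly $\eta^{-5}$ times; this does not alter $\Psi_0$. Assign the ordinates of each cluster to the grid points nearest its abscissa. For large $r$ the clusters are disjoint and have width $O(1/r)$.

*Baseline points.* The two grid points nearest $-3$ and $-7/3$, called *markers*, have ordinate $0$. So do the last $r$ grid points at or below $-5$, which begin the data set. The data set ends with a run of zeros that starts at the first grid point at or above $2N+6$, followed by one point $y_n^\circ=1/6$. All baseline points, including this last one, have base height $0$.

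*Fillers.* The remaining grid points in $(-5,2N+6)$ have ordinates
$$y_i^\circ=G(\xi_i)+(-1)^i\lceil r^{3/4}\rceil ,$$
where $G$ is a bounded function specified in Section 5.4.

Call a point *outer* if it is a filler or a machine point whose offset is near $\pm1$. Call all other points except the last one *inner*. The number of outer points is
$$n_+=(2+4N/11)r+O(N).$$
Choose the length of the final run of zeros so that there are exactly $n_+$ inner points. For large $r$ this length exceeds $r$, and $n=2n_++1$ lies between $Nr/2$ and $(N+4)r$.

Since $1/2+7/3>h$ and $3>h$, no baseline point has positive weight in the window of a machine point, or conversely, when $r$ is large.

### 5.2 Invariance and Contraction

Let $z$ be the vector of fitted offsets at the machine and baseline points. For a vector $u$ of cluster offsets, let $\iota u$ assign to each machine point the offset of its cluster and to each baseline point the value $0$. Define the compact convex sets
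$$U(q)=\{\iota u+e:\ \|u-u(q)\|\le\gamma,\ \|e\|\le\omega\}.$$

Suppose that $z\in U(q)$ and that every filler has an absolute residual greater than $2$. The absolute residuals are then below $1/10$ at inner points, above $1/2$ at outer points, and near $1/6$ at the last point. Consequently
$$s=y_n-z_n,\qquad|6s-1|\le6(\omega+\rho),\tag{5.1}$$
and every filler has weight zero. Let $\Phi(z)$ be the new vector of offsets computed with the scale (5.1) and with the fillers omitted.

To compare $\Phi$ with $\Psi_0$, let $\Psi(z)$ be the vector of cluster offsets given by the same computation when $y=y^\circ$ and each machine point is moved back to the abscissa of its cluster. Then $\Psi(\iota u)=\Psi_0(u)$.

Each coordinate of $\Psi$ is one of finitely many continuously differentiable functions of a bounded number of coordinates of $z$. It is evaluated within $\omega$ of one of finitely many compact sets. These functions and sets do not depend on $r$ or $N$. By Lemma 2 and uniform continuity, there is $C_1\ge1$ such that, for all small $\omega$,
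$$\|\Psi'(z)\|\le C_1,\qquad\|\Psi'(z)\iota\|\le\tfrac12\qquad\text{for }z\in U(q).\tag{5.2}$$
We also require
$$(C_1+1)\omega+\rho\le\eta^3.\tag{5.3}$$

We claim that on $U(q)$,
$$\Phi=\iota\Psi+E,\qquad\|E\|+\|E'\|=o(1).\tag{5.4}$$
At a machine point, the regression involves a bounded number of points and is nonsingular. Its fitted value and the derivatives of that value in $z$ are continuous in the abscissas and ordinates. These differ from the ones defining $\Psi$ by $O(1/r)$ and at most $\rho$, which gives (5.4) for these coordinates.

At a baseline point, only baseline points enter the regression, and their robustness weights exceed $.9$. The window contains a run of zeros of horizontal length at least $1/25$ on which the tricube weights are bounded below. For the markers, use the run in $[-5-1/24,-5]$. Center the abscissas at the point and divide the normal equations by $r$. The matrix has a bounded inverse, and its derivative in $z$ has bounded norm. The right side and its derivative are $O(\rho+1/r)$, since all ordinates but at most one are bounded by $\rho$ in absolute value. This completes the proof of (5.4).

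For $z=\iota u+e\in U(q)$, Lemma 2 and (5.2) give
$$\|\Psi(z)-u(q')\|\le\gamma/4+C_1\omega\le\gamma.$$
Taking $r_0$ and $\rho$ so that $\|E\|\le\omega/2$, we obtain
$$\Phi(U(q))\subset U(q').\tag{5.5}$$

Now define the norm
$$\|z\|_*=\min\{\|u\|+2C_1\|e\|:\ z=\iota u+e\}.$$
It satisfies $\|z\|\le\|z\|_*\le2C_1\|z\|$. By (5.2), $\iota\Psi'$ has operator norm at most $1/2$ in this norm. By (5.4), we may arrange that $2C_1\|E'\|\le1/4$. Since $U(q)$ is convex,
$$\|\Phi(z)-\Phi(\tilde z)\|_*\le\tfrac34\|z-\tilde z\|_*\qquad\text{for }z,\tilde z\in U(q).\tag{5.6}$$

### 5.3 The Fillers Stay Rejected

Consider the sites, the anchors, and the abscissas $-6$, $-5$, $-3$, $-7/3$, $2N+6$, and $2N+7$. Every filler is within $8/3<h$ of two of these; the extreme case is $\xi=1/3$. Thus, when $z\in U(q)$, the regression at a filler contains two inner points that are at least $1/2$ apart and whose weights are bounded below. Its line is therefore unique.

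The weighted sum of squares of the values of this line is at most the weighted sum of squares of the ordinates. The latter is $O(r)$ because the fillers have weight zero. The line is therefore $O(r^{1/2})$ at the two inner points, and hence at the filler. The filler's ordinate has absolute value $r^{3/4}+O(1)$. Its new absolute residual thus exceeds $2$ for large $r$.

### 5.4 The Initial Fit

Let $V(\xi)$ be $W(\xi/h)$ normalized to have integral $1$. This is a piecewise polynomial of degree $9$ with breaks at $0$ and $\pm11/4$.

On $I=[-1/12,1/12]$, the function $V$ is not a polynomial. Subtract from it its $L^2(I)$ projection on the polynomials of degree at most $9$, and rescale. This gives a function $\chi$, supported on $I$, that is orthogonal to those polynomials and satisfies $\int\chi V=1$. If $d$ is a nonzero multiple of $1/2$, then $V(\xi+d)$ is a polynomial on $I$, so $\int\chi(\xi)V(\xi+d)\,d\xi=0$.

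For a cluster with abscissa $a$, let $Y_a$ be its base height plus its coordinate in $u(q(0))$. Put
$$G(\xi)=\sum_aY_a\chi(\xi-a).$$
Then $(G*V)(a)=Y_a$ at every cluster. The support of $G$ lies in $[5/12,\,2N+37/12]$, so $G*V$ vanishes at and below $-7/3$ and at and above $2N+6$.

In a symmetric window, the initial fitted value is the tricube-weighted mean of the ordinates. The fillers in a window form a bounded number of consecutive runs. Since $W$ is unimodal, the alternating sum of the weights over each run is bounded. The machine points and the last point contribute $O(1/r)$ to the mean, as does replacing the Riemann sum for $G*V$ by the integral. Hence
$$\hat y_i(0)=(G*V)(\xi_i)+O(r^{-1/4}+\rho).$$
The asymmetric windows contain only baseline points, and there $\hat y_i(0)=O(\rho+1/r)$.

For large $r_0$ and small $\rho$, it follows that $z(0)\in U(q(0))$ and that every filler has an initial absolute residual greater than $2$.

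### 5.5 Completion of the Proof

By induction, the iteration is well defined, the fillers are always rejected, and $z(t)\in U(q(t))$ for all $t$.

The weights of the inner and outer points are uniformly as close as we please to $1$ and $0$, respectively, when $\eta$ is small. The last point has weight $B(1/6)$. With (5.1), this gives assertion 1.

At any point of site $j$, the fitted offset is within $\gamma+\omega<\eta$ of $4\eta\ell_j(q(t))$. This gives assertion 2, and it shows that the sets $U(q)$ are disjoint.

For assertion 3, let $D$ consist of the indices with $\xi_i\in[-2.1,-1.9]$. There are at least $r/30$ of them for large $r$. Apart from fillers, their windows contain just the two markers and the probe. By (5.1)–(5.4), each probe point has at time $t+1$ a ratio $|\text{residual}|/6s$ within $10\eta^3$ of $1+\beta\eta^2+u^*$. Here $u^*$ is as in Lemma 2 with $q=q(t)$.

If $q_2(t)\notin F$, the probe is therefore rejected. The next line at $i\in D$ passes through the markers, and $\hat y_i(t+2)=O(\rho)$.

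If $q_2(t)\in F$, each probe point has weight at least $c^2\eta^4/4$. There are $\eta^{-5}$ of them, so their total robustness weight is at least $1$. Up to an error $o(1)$, we may merge them into one point and set $y=y^\circ$.

By Jacobi's formula, a weighted least squares line is an average of the lines through pairs of points. Each pair is weighted by the product of its two weights and its squared horizontal separation. The line through the markers is zero. Each line through a marker and the probe is at least $H/3$ on $[-2.1,-1.9]$, and these two lines receive at least an absolute constant share of the weight. Thus $\hat y_i(t+2)$ is at least an absolute constant times $H$. This exceeds $M$ when $\eta$ is small, which proves assertion 3.

If $q(t)$ has least period $p$ from time $t_0$ onward, then by (5.5) and (5.6), $\Phi^p$ is a contraction of $U(q(t_0))$ into itself. So $z(t)$ approaches a cycle. Its least period is $p$ because the sets $U(q)$ are disjoint. The fitted values at the fillers are continuous functions of the preceding $z$, and assertion 4 follows.

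All constants used to define $y^\circ$ are rational, and $\chi$ is piecewise polynomial with rational coefficients. For fixed $r$, only finitely many values of $Y_a$ and of $\chi(\xi_i-a)$ occur. This gives the assertion about computing the data.

If $s$ is held at $1/6$, the same proof applies, with no dependence of the scale on $z_n$ and with the weight of the last point equal to $B(1/6)+O(\omega+\rho)$. The theorem is proved.

## 6. ITERATION COUNTS AND COMPUTATIONAL COMPLEXITY

### 6.1 Ordinary Cellular Automata

We use a standard recoding. Consider a cellular automaton on $L$ cells with alphabet $\Gamma$, boundary symbol $0\notin\Gamma$, and a rule $\psi(a,b,c)$ that depends on a cell and its two neighbors. Let $Q$ consist of $0$, the symbols of $\Gamma$, and pairs $\langle a,b\rangle$. Put $\phi(a,b)=\langle a,b\rangle$ for $a,b\in\Gamma\cup\{0\}$ not both $0$. For $b\in\Gamma$ put
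$$\phi(\langle a,b\rangle,\langle b,c\rangle)=\psi(a,b,c),\qquad\phi(\langle a,b\rangle,0)=\psi(a,b,0).$$
Let all other values of $\phi$ be $0$.

Take $N=2L$ and two initial configurations $X$ and $\tilde X$. Put $X_i$ at position $2i$ and $\langle\tilde X_{i-1},\tilde X_i\rangle$ at position $2i-1$. Then
$$q_{2i}(2t)=X_i(t),\qquad q_{2i}(2t-1)=\tilde X_i(t).$$
Thus $q(t)$ is eventually constant exactly when both runs reach the same fixed configuration.

A Turing machine confined to $L$ tape cells is such a cellular automaton, with the state of the head stored in the scanned cell. Give the first cell an extra bit, called the flag, and let $F$ be the set of symbols of $\Gamma$ in which the flag is on.

### 6.2 Proof of the Corollary

Use a machine that counts in base $16$ on $L\ge2$ cells. It runs for at least $16^L$ steps before overflowing, and $n/r\le2L+4$ gives $16^L\ge2^{n/r}$. The theorem gives $s(t)\le1/4$. The two cases of its third assertion are therefore separated by
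$$M-1/M\ge3Ms(t).\tag{6.1}$$

For part 1, let the flag stay on until overflow, when the machine turns it off and halts. Let $\tilde X$ be the halted configuration. The fitted values on $D$ alternate between the two cases until overflow, and the iteration then converges.

For part 2, take $\tilde X=X$. Let the flag stay off until overflow, when the machine turns it on and halts.

For part 3, take $\tilde X=X$ and let the counter restart after every overflow.

The truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer 1973). After polynomial padding, it is decided by a fixed machine that always halts and never leaves the cells of its input. Use this machine, with $\tilde X=X$.

If the machine is modified to toggle the flag forever on rejection, the iteration converges exactly when the formula is true. If instead it always halts, with the flag on exactly on acceptance, the iteration always converges. By (6.1), any approximation of a coordinate of the limit in $D$ to within $M$ times the limiting scale then decides the formula.

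For fixed $r$, these reductions take polynomial time and use finitely many rational ordinates. The procedure is scale equivariant, so multiplying by a common denominator gives bounded integer data. This proves the corollary.

### 6.3 Finite Precision

The inclusion (5.5) holds with $\omega/2$ to spare. With $\rho$ reduced if necessary, assertions 1 to 3 of the theorem therefore remain true when every fitted value is perturbed by up to $\rho$ at every step. For fixed $r$, the fitted values in our examples are bounded independently of $n$. The exponentially long runs thus survive when each fitted value is rounded to a sufficiently large fixed number of bits.

Conversely, a deterministic implementation that keeps $b$ bits for each fitted value has at most $2^{bn}$ states. It must reach a fixed point or a cycle within that many iterations. For such implementations, with $r$ and $b$ fixed and sufficiently large, the order of the exponent in our lower bound cannot be improved.

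## REFERENCES

Chatziafratis, Vaggos, Roughgarden, Tim, and Wang, Joshua R. (2019), "On the Computational Power of Online Gradient Descent," in *Proceedings of the 32nd Conference on Learning Theory*.

Cleveland, William S. (1979), "Robust Locally Weighted Regression and Smoothing Scatterplots," *Journal of the American Statistical Association*, 74, 829–836.

Dempster, Arthur P., Laird, Nan M., and Rubin, Donald B. (1980), "Iteratively Reweighted Least Squares for Linear Regression When Errors Are Normal/Independent Distributed," in *Multivariate Analysis V*, ed. P.R. Krishnaiah, Amsterdam: North-Holland, 35–57.

Harrell, Frank E., Jr. (2006), "Bug in lowess," R-help mailing list, October 13.

Holland, Paul W., and Welsch, Roy E. (1977), "Robust Regression Using Iteratively Reweighted Least-Squares," *Communications in Statistics: Theory and Methods*, 6, 813–827.

Roughgarden, Tim, and Wang, Joshua R. (2016), "The Complexity of the $k$-Means Method," in *Proceedings of the 24th Annual European Symposium on Algorithms*.

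Shulman, Yaniv (2025), "Robust Local Polynomial Regression With Similarity Kernels," arXiv:2501.10729.

Stockmeyer, Larry J., and Meyer, Albert R. (1973), "Word Problems Requiring Exponential Time," in *Proceedings of the Fifth Annual ACM Symposium on Theory of Computing*, 1–9.

Vattani, Andrea (2011), "$k$-Means Requires Exponentially Many Iterations Even in the Plane," *Discrete and Computational Geometry*, 45, 596–616.
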